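# Fidelity susceptibility in the localized phase of random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Growth of the fidelity susceptibility $\chi$ with the Hilbert space dimension $N$ is often read as a sign of quantum chaos. We determine this growth rigorously for the Anderson model on random regular graphs, with Gaussian or similar disorder and a random diagonal perturbation, wherever the localization criterion of the Bethe lattice holds. The answer depends on one exponent $s_*\in(0,1)$, which tends to $0$ at strong disorder and to $1$ at the mobility edge. For $s_*<1/2$ the susceptibility stays bounded in probability. For $s_*>1/2$ it equals $N^{4-2/s_*+o(1)}$, although the eigenstates are localized. Divided by an explicit sample-dependent scale, it then converges to a universal distribution, the one-sided stable law of index $1/4$. The growth exponent passes the random matrix value $1$ inside the localized phase, and it approaches the largest possible value $2$ at the mobility edge.

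---

It is hard to tell an ergodic system from a localized one at the sizes that can be diagonalized, and the debate on many-body localization (MBL) has produced many diagnostics [1,2]. Among the most sensitive is the fidelity susceptibility of excited states. For $H=H_0+\lambda H_1$, with $H_0\psi_n=E_n\psi_n$, it is

$$\chi_n=\sum_{m\ne n}\frac{\langle\psi_m,H_1\psi_n\rangle^2}{(E_n-E_m)^2}.\tag{1}$$

Sierant, Maksymov, Kuś and Zakrzewski [3] found its exact distribution in Gaussian ensembles. There $\chi$ is of order $N$, and in the orthogonal class its density decays as $\chi^{-2}$. They proposed this as a reference for the transition to MBL and for the localized regime. Their unitary result was extended to two parameters in [4], and $\chi$ became a standard probe of chaos [5].

The localized side has been studied numerically and by approximate theories [6–11]. Poisson levels with independent matrix elements give a $\chi^{-3/2}$ tail [4,8]. In spin chains, Sels and Polkovnikov [7] observed a "maximally chaotic" regime with typical $\chi\sim N^2$. Skvortsov, Amini and Kravtsov [9] found a peak at the localization transition of Rosenzweig–Porter ensembles. They explained the growth of $\chi$ beyond that transition by a sum with fourth powers of energy differences in the denominators, which is the mechanism we establish below. The resonance theory of Garratt and Roy [10] predicts a change of regime inside the MBL phase. In the three-dimensional Anderson model, numerical data indicate a submaximal peak at the transition [11].

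This letter gives a proof for a model with short-range hopping and a true mobility edge. We take the Anderson model on random regular graphs, a common proxy for MBL [12]. Its infinite-volume version on the Bethe lattice has a well-developed spectral theory [13–17], and a mobility edge on finite graphs of large degree was obtained in [18]. Those results do not control (1), which depends on resonances at the scale of the level spacing. Physics treatments of such resonances and of the eigenvector tails are given in [19,20].

Fix $K\ge2$, and let $A$ be the adjacency matrix of a uniformly random $(K+1)$-regular graph on $N$ vertices. Consider

$$H_0=A+\operatorname{diag}(V_y),\qquad H_1=b=\operatorname{diag}(b_y),\tag{2}$$

with all variables independent. The $b_y$ are uniform on $[-1,1]$. The $V_y$ have density $\rho(v)=W^{-1}\rho_1(v/W)$, where $W>0$ and $\rho_1$ is Lipschitz with $0<\rho_1(v)\le Ce^{-c|v|}$. Gaussian disorder is the main example.

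To describe the localized phase, let $\nu$ be a law on $\mathbb R$ that solves the cavity equation

$$\mathcal G\overset{d}{=}\Big(V-E-\sum_{i=1}^K\mathcal G_i\Big)^{-1},\tag{3}$$

where the $\mathcal G_i$ are independent copies of $\mathcal G\sim\nu$. Let $X_1,X_2,\dots$ be independent copies of $X=V-E-\sum_{i=1}^{K-1}\mathcal G_i$, and set

$$M_\ell=\begin{pmatrix}X_\ell&-1\\1&0\end{pmatrix}\cdots\begin{pmatrix}X_1&-1\\1&0\end{pmatrix},\qquad \varphi(s)=\lim_{\ell\to\infty}\frac1\ell\ln\mathbb E\|M_\ell\|^{-s}.\tag{4}$$

The function $\varphi$ is convex and nonincreasing, with $\varphi(0+)=0$. The *localized phase* $\mathcal L$ is the set of $(E,W)$ for which some solution $\nu$ has $\varphi(s)<-\ln K$ at some $s\in(0,1)$. In that case $\nu$ turns out to be unique, and we define $s_*\in(0,1)$ by

$$\varphi(s_*)=-\ln K.\tag{5}$$

This is the criterion of Abou-Chacra, Thouless and Anderson [13]. For almost every $E$ it is also the localization condition of Aizenman and Warzel [16]. For a class of potentials that includes the Gaussian one, they showed that the opposite strict inequality for their free energy gives absolutely continuous spectrum. We call the boundary of $\mathcal L$ in $\{W>0\}$ the mobility edge.

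As in [3], we average over eigenstates with the weight $\sum_n\delta(E-E_n)$. Insert $1=\sum_o\psi_n(o)^2$, fix the site $o$ by symmetry, and change variables from $V_o$ to $E_n$ [21]. Let $G$ be the inverse of $H_0-E$ with the site $o$ deleted, and let $f=A\delta_o$. The energy $E$ is an eigenvalue when $V_o=V_o^*$, and the eigenvector is $\psi=\Phi/\|\Phi\|$, where

$$V_o^*=E+\langle f,Gf\rangle,\qquad\Phi=\delta_o-Gf.\tag{6}$$

The average becomes

$$\mathbb E_E[\,\cdot\,]=\mathbb E\big[\rho(V_o^*)\,\cdot\,\big]\big/\,\mathbb E\rho(V_o^*),\tag{7}$$

and we use (7) as its definition at every $E$. Differentiating $\Phi$ in $\lambda$ gives

$$\chi=\frac{\|\xi\|^2}{\|\Phi\|^2}-\frac{\langle\Phi,\xi\rangle^2}{\|\Phi\|^4},\qquad \xi=G(b-v)Gf,\qquad v=\langle\psi,b\psi\rangle.\tag{8}$$

For $y\neq o$ put

$$g_y=\frac{G\delta_y}{G_{yy}},\qquad V_y^*=V_y-\frac1{G_{yy}},\qquad \tau_y=\langle g_y,f\rangle,\qquad v_y=\frac{\langle g_y,bg_y\rangle}{\|g_y\|^2}.\tag{9}$$

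None of these depends on $V_y$. If $V_y$ were tuned to $V_y^*$, then $g_y$ would be an eigenvector at energy $E$ of the graph without $o$. Its level velocity would be $v_y$, and its tunnelling amplitude to $\psi$ would be $J_y=\tau_y/(\|\Phi\|\,\|g_y\|)$. The scale of $\chi$ is the fourth power of

$$\mathcal Z=2\sum_{y\ne o}\rho(V_y^*)\,\big|J_y(v_y-v)\big|^{1/2}.\tag{10}$$

**Theorem 1.** *Consider the model (2) at a fixed $(E,W)\in\mathcal L$, under the law (7), as $N\to\infty$.*

*(a) For every $s\in(s_*,1)$, the average $\mathbb E_E\sum_y|\psi(y)|^s$ stays bounded.*

*(b) If $s_*<1/2$, then $\chi$ is bounded in probability.*

*(c) If $s_*>1/2$, then in probability*

$$\frac{\ln\chi}{\ln N}\to\kappa,\qquad\frac{\ln\mathcal Z^4}{\ln N}\to\kappa,\qquad\kappa=4-\frac2{s_*}.\tag{11}$$

*The scaled susceptibility $x=\chi/\mathcal Z^4$ satisfies*

$$\mathbb E_E\,e^{-px}\to\exp\!\big(-\Gamma(\tfrac34)\,p^{1/4}\big),\qquad p\ge0.\tag{12}$$

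**Theorem 2.** *For the model (2), the set $\mathcal L$ is open and $s_*$ is continuous on it. The exponent $s_*$ tends to $1$ at the mobility edge and to $0$ as $W\to\infty$. For $|E|<2\sqrt K$, the value $W_c(E)=\sup\{W:(E,W)\notin\mathcal L\}$ is positive and finite. At every $(E,W)$, localized or not, $\chi/N^2$ is bounded in probability.*

The limit (12) is the one-sided stable law of index $1/4$. Its density is

$$P(x)=\frac1\pi\sum_{n\ge1}\frac{(-1)^{n+1}}{n!}\,\Gamma(\tfrac34)^n\,\Gamma(1+\tfrac n4)\,\sin\frac{\pi n}4\;x^{-1-n/4},\tag{13}$$

which decays as $\frac14x^{-5/4}$. It does not depend on the degree, the energy or the disorder distribution. It is the counterpart, in this regime, of the Gaussian-ensemble laws of [3].

The complete proofs are in the supplementary material, and the picture behind them is as follows. A level at distance $\omega$ from $E$, with tunnelling amplitude $J$, contributes about $J^2/\omega^4$ to (1). The relevant amplitudes are of size $N^{-1/s_*}$ and the nearest levels have $\omega\sim1/N$, which gives (11). Every site carries a small chance of producing such a resonance. These chances add up to $\mathcal Zu^{-1/4}$ expected contributions larger than $u$, which gives (12).

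Three steps make this rigorous. The first bounds the amplitudes from above by fractional moments [14] and the self-avoiding path expansion [22], with a comparison of determinants that retains the sharp exponent. The second constructs enough paths of atypically high transmission. It follows the large-deviation idea of [16] and the exploration used for first-passage percolation [23]. The third resamples one potential at a time and arrives at the size-bias identity for an infinitely divisible law [24].

Together the theorems describe what happens as $W$ decreases from infinity to $W_c(E)$. The susceptibility is bounded at strong disorder. It diverges where $s_*>1/2$, and where $s_*>2/3$ it grows faster than in the Gaussian ensembles. The exponent $\kappa$ takes every value in $(0,2)$ and tends to the upper bound $2$ as $W\downarrow W_c(E)$. Throughout this range the eigenstates occupy a bounded number of sites, in the sense of Theorem 1(a).

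To conclude, the maximal scaling reported in [7] is approached at the mobility edge of this model, while a divergence of the typical susceptibility does not imply delocalization. We take $N\to\infty$ before $W\downarrow W_c$. At the edge itself and on the extended side we prove only the bound $N^2$. The scale $\mathcal Z$ is random and we determine only its exponent. We do not prove that $s_*$ is monotone in $W$. Whether (12) holds in interacting spin chains remains open.

---

# Supplementary material

We write $\sigma=1/s_*$, and "w.h.p." means with probability tending to one. Constants do not depend on $N$. In parts A–D, $G$ is the resolvent at $E$ of whichever graph is under discussion. We write $G^U$ for the resolvent with the set $U$ deleted, $G_{IJ}$ for a submatrix, and $\mathbb E_S$ for the average over the potentials in $S$. Exponents $s$ lie in $(0,1)$, so $|\sum a_i|^s\le\sum|a_i|^s$.

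## A. Averages of determinants

The function $m_s(\zeta)=\mathbb E|V-\zeta|^{-s}$ is continuous and positive on $\mathbb C$, and $|\zeta|^sm_s(\zeta)\to1$ at infinity. Hence $\ln m_s$ is uniformly continuous, and $\rho\le Cm_s$ on $\mathbb R$. Put $C_0=\sup m_s$. By scaling, $C_0$ is proportional to $W^{-s}$.

We have $G_{yy}=1/(V_y-V_y^*)$ with $V_y^*$ independent of $V_y$. For $T\subset S$,

$$\det G_{SS}=\det G_{TT}\,\det G^T_{S\setminus T,S\setminus T}.\tag{S1}$$

A minor is bounded by the product of the largest singular values. So for $S=I\cup J$,

$$|\det G_{IJ}|\le|\det(1+iG_{SS})|\le\sum_{T\subset S}|\det G_{TT}|.\tag{S2}$$

Integrating one potential after another in (S1), and then using (S2), we get

$$\mathbb E_S|\det G_{SS}|^s\le C_0^{|S|},\qquad\mathbb E_{I\cup J}|\det G_{IJ}|^s\le C^{|I|}.\tag{S3}$$

These bounds hold when $A$ is replaced by any fixed real symmetric matrix. They show that every $V_y^*$ has a bounded $s$-th moment. Since $\rho>0$, the density in (7) is therefore bounded uniformly in $N$. Upper bounds and w.h.p. statements thus pass from $\mathbb P$ to the law (7).

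Let $\mathsf H_\ell$ be the tridiagonal matrix with diagonal $X_1,\dots,X_\ell$ and unit off-diagonal entries. Its determinant is $D_\ell=(X_\ell,-1)M(X_1,1)^T$, with $M$ distributed as $M_{\ell-2}$.

Every solution of (3) has $\mathbb P(|\mathcal G|>t)\le C/t$. This gives $\mathbb E|X-\zeta|^{-s}\le C\min(1,|\zeta|^{-s})$, or equivalently $\mathbb E|\alpha X+\alpha'|^{-s}\le C\max(|\alpha|,|\alpha'|)^{-s}$. Applying this to $X_1$ and then to $X_\ell$ gives

$$\mathbb E\|M_\ell\|^{-s}\le\mathbb E|D_\ell|^{-s}\le C\,\mathbb E\|M_{\ell-2}\|^{-s}.$$

The left side is supermultiplicative in $\ell$. By (S1), $\mathbb E|D_{\ell+\ell'+1}|^{-s}\le C_0\,\mathbb E|D_\ell|^{-s}\,\mathbb E|D_{\ell'}|^{-s}$. Fekete's lemma shows that the limit (4) exists and that

$$c\,e^{\ell\varphi(s)}\le\mathbb E\|M_\ell\|^{-s}\le\mathbb E|D_\ell|^{-s}\le Ce^{\ell\varphi(s)}.\tag{S4}$$

The constants are uniform in $\nu$ and locally uniform in $(s,E,W)$. In particular, if $(E,W)\in\mathcal L$ and $s\in(s_*,1)$, there are $\ell$ and $\theta<1$ with

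$$2C_0\,\mathbb E|D_\ell|^{-s}\le(\theta/K)^{\ell+1}.\tag{S5}$$

## B. Finite trees and the phase diagram

Let $\mathbb T_R$ be the complete $K$-ary tree with root $0$ and levels $0,\dots,R$.

**Lemma 1.** *Let $(E,W)\in\mathcal L$ and $s\in(s_*,1)$. On $\mathbb T_R$, as $R\to\infty$, $G_{00}$ converges in law to $\nu$, and $q=\sum_{|u|=R}|G_{0u}|^s$ tends to $0$ in mean.*

*Proof.* At each leaf $u$, replace the diagonal entry $V_u-E$ by $1/\mathcal G_u$, where the $\mathcal G_u\sim\nu$ are new independent variables. Call the resulting resolvent $G'$. Then $G'_{00}\sim\nu$. On a tree, $|G'_{0u}|=|\det G'_{\gamma\gamma}|$ for the path $\gamma$ from $0$ to $u$, so $\mathbb E|G'_{0u}|^s\le C\,\mathbb E|D_{|u|}|^{-s}$. By (S4), the sum $q'=\sum_{|u|\ge R-1}|G'_{0u}|^s$ tends to $0$ in mean.

Let $w$ be diagonal, with $w_u=V_u-E-1/\mathcal G_u$ on the leaves and zero elsewhere. If $u^-$ is the parent of $u$, then

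$$G=G'-G'wG'+G'wGwG',\qquad G'_{0u}w_u=(V_u-E)G'_{0u}+G'_{0u^-}.$$

The matrix $G'$ does not depend on the leaf potentials. Averaging over them with (S3) and Hölder's inequality bounds the conditional mean of $|G_{00}-G'_{00}|^s$ by $Cq'^2$. This proves the first claim.

For the second, cut the path from $0$ to a leaf into blocks of $\ell$ vertices, separated by single vertices, with $\ell$ as in (S5). By (S1), deleting a separator costs a factor $C_0$, and the blocks then become independent. By the first claim and the uniform integrability given by (S3), each block far enough from the leaves contributes at most $2\mathbb E|D_\ell|^{-s}$. Hence $\mathbb E|G_{0u}|^s\le C(\theta/K)^R$. ∎

Call a vertex set $B$ *shielded* if its only outgoing edges lead to the roots of disjoint copies of $\mathbb T_R$, with $K-1$ copies for each vertex of $B$. We also require that the union $\mathcal T$ of these trees spans no further edges, and that it is joined to the set $O$ of remaining vertices only through its leaves. The Schur complement formula gives

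$$(G_{BB})^{-1}=\mathsf H-\Delta,\qquad\Delta=Q\,G^B_{OO}\,Q^T,\qquad Q=A_{B\mathcal T}\,G^{B\cup O}A_{\mathcal TO}.$$

Here $\mathsf H$ is the value of $(G_{BB})^{-1}$ when $O$ is deleted. For $i\in B$, let $q_i$ be the sum of the variables $q$ of its $K-1$ trees. If all degrees are at most $K+1$, then $\sum_u|Q_{iu}|^s\le Kq_i$. The Cauchy–Binet formula and (S3) yield

$$\mathbb E_O|\det\Delta_{TT}|^s\le\prod_{i\in T}Cq_i^2,\qquad T\subset B.\tag{S6}$$

*Proof of Theorem 2.*

**Openness and continuity.** Solutions of (3) exist by the Schauder–Tychonoff theorem, applied to the laws with $\mathbb P(|\mathcal G|>t)\le C/t$. They are locally uniformly tight, and weak limits of solutions are solutions. By (S4), $\varphi$ is jointly continuous in $(s,E,W,\nu)$.

Let $(E,W)\in\mathcal L$. As in (S6), attaching one more level to $\mathbb T_R$, with arbitrary independent shifts of the new potentials, changes $G_{00}$ by a variable whose conditional $s$-th moment is at most $Cq^2$. Every solution of (3) is the law of such a modified $G_{00}$. By Lemma 1 the solution is unique. Solutions at nearby parameters are therefore close to $\nu$, so $\mathcal L$ is open and $s_*$ is continuous.

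**Strict monotonicity.** We show that $\varphi$ is strictly convex on $(0,1)$ for every solution of (3). It is then strictly decreasing.

The ratios $y_i=D_i/D_{i-1}$ form a Markov chain with transition density $p_X(y_i+1/y_{i-1})$. The density $p_X$ of $X$ is bounded, continuous and positive. The second derivative of $\ln\mathbb E|D_\ell|^{-s}$ is the variance of $\sum_i\ln|y_i|$ under the law tilted by $\prod_i|y_i|^{-s}$. Given the odd-indexed $y_i$, the even-indexed ones are independent. When $y_{i\pm1}\in[1,2]$, the conditional density of $y_i$ is bounded below on $[1,2]$, so the conditional variance of $\ln|y_i|$ is at least $c$.

It remains to bound the tilted probability of $y_{i-1},y_i,y_{i+1}\in[1,2]$ from below. We have

$$\mathbb E\big[|D_{i-2}|^{-s};\,|y_{i-2}|<\delta\big]\le C\delta^{1-s}\,\mathbb E|D_{i-3}|^{-s}.$$

For small $\delta$, (S4) shows that the histories with $|y_{i-2}|\ge\delta$ have weight at least $ce^{i\varphi}$. Forcing the next three ratios into $[1,2]$ costs a constant factor. The remaining weight is at least $c\,\mathbb E\|M_{\ell-i-1}\|^{-s}$. By (S4) the tilted probability is at least $c$. The variance is thus at least $c\ell$, locally uniformly in $s$, which proves strict convexity.

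**The two ends.** Suppose that points of $\mathcal L$ with $s_*\le s<1$ converge to $(E,W)$, with $W>0$. A limit of their solutions has $\varphi(s)\le-\ln K$. By strict monotonicity, $(E,W)\in\mathcal L$. Hence $s_*\to1$ at the mobility edge. Also $e^{\varphi(s)}\le C_0\propto W^{-s}$, so all large $W$ are localized and $s_*\to0$.

The bound $Cq^2$ on the influence of the exterior also holds at energy $E+i\eta$, by the standard estimate $\mathbb E_{\{u,w\}}|G_{uw}(E+i\eta)|^s\le C$ [14]. So in $\mathcal L$ the diagonal resolvent of the infinite tree becomes real in probability as $\eta\downarrow0$. There is then no absolutely continuous spectrum near $E$. Klein [15] proved that on any compact subinterval of $(-2\sqrt K,2\sqrt K)$ the spectrum is purely absolutely continuous for small $W$. Thus $W_c(E)>0$.

**The upper bound.** By (1) and interlacing, $\chi\le\|G^o\|^2$. Wegner's estimate [25] gives $\mathbb P(\|G^o\|>uN)\le C/u$. ∎

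From now on $(E,W)\in\mathcal L$.

## C. Upper bound on the Green function

Let $\beta$ be any diagonal matrix with entries in $[1,3]$, independent of the potentials. Put $G(\zeta)=(H_0-E-\zeta\beta)^{-1}$ for real $\zeta$.

**Lemma 2.** *Let $s\in(s_*,1)$, and take $\ell,\theta$ from (S5). There are $R$ and $\zeta_0>0$ such that the following holds on every finite graph with degrees at most $K+1$. Suppose that $B\subset S$ induces $n$ disjoint paths of $\ell$ vertices, and that $B$ is shielded once $S\setminus B$ is deleted. Then for $|\zeta|\le\zeta_0$,*

$$\mathbb E|\det G_{SS}(\zeta)|^s\le2\,C_0^{|S|-n(\ell+1)}(\theta/K)^{n(\ell+1)}.$$

*Proof.* Put $r=n\ell$ and $d=\mathbb E|D_\ell|^{-s}$. By (S1), (S3) and (S5), it suffices to delete $S\setminus B$ and prove

$$\mathbb E|\det(\mathsf H-\Delta)|^{-s}\le2(2d)^n.\tag{S7}$$

The determinant is affine in each $V_i$, $i\in B$. Replace these potentials by $V_i-i\eta$, one at a time. Each replacement costs at most $\sup_z m_s(z)/m_s(z+i\eta)$, which tends to $1$ as $\eta\to0$. For a symmetric matrix with eigenvalues $\lambda_j$, define

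$$F_\eta=\prod_j\max\big(|\lambda_j-i\eta|^{-1},\eta\big)^s.$$

For small $\eta$, the left side of (S7) is at most $1.1^n\,\mathbb EF_\eta(\mathsf H-\Delta)$. We may also assume $\mathbb EF_\eta(\mathsf H_\ell)\le1.1\,d$, by dominated convergence with the majorant $|\det(1+i\mathsf H_\ell^{-1})|^s$.

As a function of $\lambda_j$, the logarithm of each factor of $F_\eta$ is Lipschitz and has bounded variation. So if $\Delta$ is a matrix of norm at most $\epsilon$ plus a matrix of rank at most $3\epsilon r$, then

$$F_\eta(\mathsf H-\Delta)\le e^{C_\eta\epsilon r}F_\eta(\mathsf H).$$

Fix $\epsilon$ so that $e^{C_\eta\epsilon\ell}\le1.1$.

We next bound the probability that $\Delta$ has no such decomposition. Let $I=\{i:q_i\le\delta\}$. Expanding in principal minors and using (S6), we find for small $\delta$ that

$$\mathbb E_O\big|\det(1+i\Delta_{II}/\delta)\big|^s\le(1+C\delta^{2-s})^r\le2^r.$$

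Hence $\Delta_{II}$ has $\epsilon r$ or more eigenvalues of modulus above $\epsilon$ with probability at most $2^r(\delta/\epsilon)^{s\epsilon r}$. The $q_i$ are independent. If $\mathbb P(q_i>\delta)\le\delta$ for all $i$, then $|B\setminus I|\ge\epsilon r$ with probability at most $2^r\delta^{\epsilon r}$. Outside these two events the decomposition exists. Since $F_\eta\le\eta^{-sr}$ always, we can fix $\delta$ so that the two events contribute at most $d^n$ to $\mathbb EF_\eta(\mathsf H-\Delta)$.

Finally, $\mathsf H$ is a direct sum of $n$ independent tridiagonal blocks, and $F_\eta$ is bounded and continuous. By Lemma 1 we can choose $R$ so that, at $\zeta=0$, we have $\mathbb P(q_i>\delta/2)<\delta$ and $\mathbb EF_\eta<1.1^2d$ for each block. These conditions involve finitely many potentials. The bounds we need therefore persist for $|\zeta|\le\zeta_0$, uniformly in $\beta$. Since $1.1^4<2$, (S7) follows. ∎

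We generate the graph by matching half-edges uniformly at random. The resulting configuration model is simple with probability bounded below [26]. So moment bounds and w.h.p. statements pass to uniform simple graphs.

**Lemma 3.** *Consider a configuration model on $N-O(\ln N)$ vertices, all of degree $K+1$ except for $O(\ln N)$ vertices of smaller degree. For $s\in(s_*,1)$, $|\zeta|\le\zeta_0(s)$ and $y\ne z$,*

$$\mathbb E|G_{yz}(\zeta)|^s\le C/N.\tag{S8}$$

*Proof.* Iterate $G_{yz}=-G_{yy}\sum_{u\ne y}A_{yu}G^y_{uz}$ until the path reaches $z$ or has $r_0=\lceil C_1\ln N\rceil$ vertices. Here $C_1$ is chosen so that $\theta^{r_0}\le1/N$. By (S1) and (S2),

$$|G_{yz}|\le\sum_{\gamma:y\to z,\ |\gamma|\le r_0}|\det G_{\gamma\gamma}|+\sum_{|\gamma|=r_0}\ \sum_u\sum_{T\subset\{u,z\}}|\det G_{\gamma\cup T,\gamma\cup T}|.\tag{S9}$$

The paths are self-avoiding and start at $y$. In the second sum $z\notin\gamma$, and $u\notin\gamma$ is a neighbor of the last vertex.

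For every $C_2$ there is $C_3$ such that the following holds with probability $1-O(1/N)$. Each connected set of at most $C_2\ln N$ vertices spans at most $C_3$ edges beyond a spanning tree, and it contains at most $C_3$ vertices of smaller degree. Indeed, there are $N^{O(1)}$ ways to expose such a set along a spanning tree. Each of the $O(\ln N)$ exposures hits a vertex already seen, or one of smaller degree, with conditional probability $O(\ln N/N)$. A union bound gives the claim. By (S3), the exceptional graphs contribute $O(1/N)$ to (S8).

On the other graphs, grow breadth-first trees from the vertices of $\gamma$ to depth $R+2$. Only $O(1)$ of these trees meet a surplus edge, a vertex of smaller degree or $T$. Cut the interior of $\gamma$ into blocks of $\ell$ vertices separated by single vertices, and discard the $O(1)$ affected blocks. The remaining blocks satisfy the hypothesis of Lemma 2. So each determinant in (S9) has $s$-th moment at most $C(\theta/K)^{|\gamma|}$, conditionally on the graph.

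The expected number of paths from $y$ to $z$ with $r$ vertices is at most $CK^r/N$. The second sum has at most $CK^{r_0}$ terms. This proves (S8). ∎

Given the neighbors of $o$, Lemma 3 applies to the graph without $o$. Since $|\psi(y)|\le|\Phi(y)|$, Theorem 1(a) follows from (6), (S3) and (S8).

## D. Lower bound on the tails of an eigenvector

**Lemma 4.** *For every $\epsilon>0$, w.h.p. there are at least $N^{1-3\epsilon}$ sites $y$ with $|\Phi(y)|\ge N^{-\sigma}$ and $\rho(V_y^*)\ge N^{-\epsilon}$. Here $V_y^*$ is given by (9).*

*Proof.* We may take $\epsilon$ small. We work in the configuration model, with $o$ included and $V_o$ unconditioned, so that $\Phi(y)=G_{oy}/G_{oo}$. Choose $s<s_*$ with

$$(1+\epsilon/2)(1-2\epsilon)/s\le(1-\epsilon)\sigma.$$

Fix $s_1\in(s_*,1)$ and $0<a_0<-\varphi(s_1)-\ln K$. In this proof the $q_i$ are defined with the exponent $s_1$.

**Good blocks.** There are arbitrarily large $\ell$ for which some $a\ge a_0\ell$ satisfies

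$$\mathbb P(\|M_\ell\|\le e^a)\ge K^{-\ell}e^{sa}.$$

Otherwise, take $s<s'<s_*$ and split the average at $\|M_\ell\|=e^{a_0\ell}$. This gives

$$\mathbb E\|M_\ell\|^{-s'}\le e^{a_0\ell}\,\mathbb E\|M_\ell\|^{-s_1}+CK^{-\ell}\le CK^{-\ell},$$

contradicting $\varphi(s')>-\ln K$. Fix such a pair $\ell,a$.

A block is a path of $\ell$ vertices, each carrying $K-1$ copies of $\mathbb T_R$. Let $\mathsf H$ be its tridiagonal matrix. Call the block *good* if the transfer matrix of $\mathsf H$ has norm at most $2e^a$, all $|\mathsf H_{ii}|\le L$, and all $q_i\le\delta$. By Lemma 1, for large $L$, any $\delta>0$ and then large $R$, a block is good with probability $p_0\ge K^{-\ell-1}e^{sa}$.

If the diagonal of a good block is perturbed by numbers $\Delta_{ii}$, the logarithm of the norm of its transfer matrix is at most

$$a+\ln2+\sum_i\ln\big(1+(L+2)^\ell|\Delta_{ii}|\big).\tag{S10}$$

We choose $\delta$ so small that the last sum has mean at most $1$ whenever (S6) holds.

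**Many chains.** Put $j=R+2$, $h=j(\ell+2)$ and $m=K^hp_0^{\,j}$, so that $m\ge e^{saj}$. Let $k$ be the largest integer with $m^k\le N^{1-2\epsilon}$. Expose a $K$-ary tree from $o$ to depth $h_0=\lceil\sqrt{\ln N}\rceil$. W.h.p. no vertex is repeated. Its $n_0=K^{h_0}$ leaves are the *seeds* of generation zero.

To process a seed, expose the tree below it to depth $h$, together with the potentials at depths $1,\dots,h-1$. Each descending path has $j$ blocks, at depths $i(\ell+1)+1,\dots,i(\ell+1)+\ell$ for $0\le i<j$. Their trees, extended by one level, are disjoint and lie in the exposed region. The end of the path becomes a new seed if all $j$ blocks are good. If an exposure hits a vertex already seen, discard the current seed and its offspring, and also any seed that was hit.

Without such collisions the mean number of offspring is $m$. While fewer than $N^{1-\epsilon}$ vertices have been seen, each step has a collision with conditional probability $O(N^{-\epsilon})$. By Azuma's inequality the generation sizes satisfy

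$$n_{i+1}=\big(m+O(n_i^{-1/3}+N^{-\epsilon})\big)n_i,$$

except with probability $C\exp(-cn_i^{1/3})$. So w.h.p. $n_k=(1+o(1))n_0m^k$.

Each final seed is the end $y$ of a path $\gamma$ from $o$, and these ends are distinct. The path has $n=kj$ good blocks and, for large $N$, at most $3n$ other vertices. Let $\Lambda$ be the tree formed by $\gamma$ and the copies of $\mathbb T_{R+1}$ hanging from its block vertices. It has $O(\ln N)$ vertices. We call it a *chain*.

**Transmission along a chain.** Fix one of the $n_0K^{kh}$ sequences of half-edge choices for $\gamma$. It produces a chain with probability at most $p_0^{\,n}$. Condition on this event and on the edges of $\Lambda$, and on nothing else from the exploration.

W.h.p. the free half-edges of $\Lambda$ lead to distinct outside vertices, and we condition on these too. Write $(G_{\Lambda\Lambda})^{-1}=\hat G^{-1}-\Sigma$, where $\Sigma$ is the off-diagonal part of $A_{\Lambda\Lambda^c}G^\Lambda A_{\Lambda^c\Lambda}$. Lemma 3 applies to the graph without $\Lambda$, and it gives $\|\Sigma\|\le N^{-(1-\epsilon/2)\sigma}$ w.h.p.

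The matrix $\hat G$ is the resolvent of the tree $\Lambda$ with diagonal shifts that do not depend on the potentials in $\Lambda$. Dropping the conditioning on at most two blocks, we get $\mathbb E|\hat G_{uw}|^{s_1}\le Cp_0^{-2}$ from (S3). So $\|\hat G\|\le(\ln N)^C$ w.h.p., and

$$|G_{oy}-\hat G_{oy}|\le N^{-(1-\epsilon/2)\sigma+o(1)}.\tag{S11}$$

Now $1/|\hat G_{oy}|$ is the absolute determinant of the tridiagonal matrix $(\hat G_{\gamma\gamma})^{-1}$. It is at most the product of the norms of the transfer matrices of the blocks and of the other vertices.

For a block we use (S10). The bound (S6) applies, because the last level of each hanging tree is unconditioned. For any other vertex, (S3) bounds the mean logarithm of the norm by a constant independent of $\ell$ and $R$. Therefore

$$-\ln|\hat G_{oy}|\le na+\Xi,\qquad\Xi\ge0,\qquad\mathbb E\,\Xi\le Cn.$$

We have $na\le(1-2\epsilon)s^{-1}\ln N$. By Markov's inequality and (S11),

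$$|G_{oy}|\ge\tfrac12N^{-(1-\epsilon)\sigma},\tag{S12}$$

except with conditional probability $C/(\epsilon a)+o(1)$. The potentials at the neighbors of $y$ are unconditioned, so (S3) shows that $V_y^*$ is tight. Hence $\rho(V_y^*)\ge N^{-\epsilon}$ w.h.p.

Sum over the sequences of half-edge choices. The expected number of chains that violate this bound or (S12) is at most $(C/(\epsilon a)+o(1))n_0m^k$. So, with probability at least $1-C'/(\epsilon a)-o(1)$, at least half of the $n_k$ constructed chains satisfy both. Also $|G_{oo}|\le N^{\epsilon/2}$ w.h.p. Since $a$ can be arbitrarily large, the lemma follows. ∎

## E. Spectral sums and the scale of the susceptibility

From here on, $G$ is the resolvent of the graph without $o$, as in the main text. We condition on the neighbors of $o$. Write $U\prec U'$ if for each $\delta>0$ there is $c>0$ such that $\mathbb P(|U|>N^\delta U')\le N^{-c}$ for large $N$, uniformly in the sites involved. By (S3) and (S8), for $y\neq z$, $s\in(s_*,1)$ and any deterministic $\zeta=o(1)$,

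$$G_{yz}(\zeta)\prec N^{-\sigma},\qquad\|G(\zeta)\delta_y\|_s\prec1,\qquad G_{yy}(\zeta)^{\pm1}\prec1.\tag{S13}$$

Here $\|\cdot\|_s$ is the $\ell^s$ quasi-norm, which dominates the Euclidean norm.

On the graph without $o$, solve $(H_0-E)u_j=\zeta_j\beta u_j$ with $\langle u_j,\beta u_{j'}\rangle=\delta_{jj'}$. Then $G(\zeta)=\sum_ju_ju_j^T/(\zeta_j-\zeta)$. Define

$$S_p(z)=\sum_j\frac{u_j(z)^2}{|\zeta_j|^p},\qquad\text{so that}\qquad\|G\beta G\delta_z\|^2\le S_4(z).$$

**Lemma 5.** *For $p>0$ we have $S_p(z)\prec N^{(p-2\sigma)_+}$, and $S_p(z)$ is tight if $p<2\sigma$. The same holds with $\zeta_j-\eta$ in place of $\zeta_j$, for deterministic $\eta=o(1)$.*

*Proof.* Define $g_y(\zeta)$ and $V_y^*(\zeta)$ by (9), using $G(\zeta)$. Since $\partial\zeta_j/\partial V_y=u_j(y)^2$, changing variables from $V_y$ to $\zeta_j$ gives, for $\Theta\ge0$,

$$\mathbb E\sum_ju_j(y)^2\,\Theta\Big(\zeta_j,\frac{u_j}{u_j(y)},V\Big)=\int\mathbb E\Big[\rho(V_y^*(\zeta))\,\Theta\big(\zeta,g_y(\zeta),V\big)\big|_{V_y=V_y^*(\zeta)}\Big]d\zeta.\tag{S14}$$

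Take $s\in(s_*,1)$ and $\alpha>0$ with $2\alpha\le s$ and $\alpha p<1$. The terms with $|\zeta_j|>\zeta_0$ contribute at most $\zeta_0^{-p}$ to $S_p(z)$. For the others we use $1\le3\sum_yu_j(y)^2$, $|u_j(y)|\le1$ and (S14). Since $\rho\le Cm_{2\alpha}$,

$$\mathbb E\big[\rho(V_y^*)|g_y(z)|^{2\alpha}\big]\le C\,\mathbb E|G_{yz}|^{2\alpha}.$$

With (S8) and Jensen's inequality this gives

$$\mathbb ES_p(z)^\alpha\le C+C\int_{-\zeta_0}^{\zeta_0}|\zeta|^{-\alpha p}\sum_y\mathbb E|G_{yz}(\zeta)|^{2\alpha}\,d\zeta\le CN^{1-2\alpha/s}.$$

If $p<2\sigma$, take $2\alpha=s$ close to $s_*$. Otherwise let $\alpha\uparrow1/p$ and $s\downarrow s_*$. A shift by $\eta$ changes nothing in the argument. ∎

We use $\beta=b+2$ and $\beta=1$, since $b-v=(b+2)-(2+v)$ with $|v|\le1$. By (8), $\chi$ is at most a constant times the sum of $S_4(z)$ over these two choices of $\beta$ and the neighbors $z$ of $o$. If $s_*<1/2$, then $4<2\sigma$. This proves Theorem 1(b).

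Assume from now on that $s_*>1/2$. Then $1<\sigma<2$ and $\kappa=4-2\sigma$. For $y\ne o$ not adjacent to $o$, (S13) and Lemma 5 give

$$\tau_y\prec N^{-\sigma},\qquad\|g_y\|_s+\|\Phi\|_s\prec1,\qquad\|G\beta Gf\|+\|G\beta g_y\|\prec N^{2-\sigma}.\tag{S15}$$

Put

$$d_y=\tau_y(v_y-v)\|g_y\|^3,\qquad Z_y=\frac{2\rho(V_y^*)\,|d_y|^{1/2}}{\|g_y\|^2},\qquad Z=\sum_{y\ne o}Z_y=\|\Phi\|^{1/2}\mathcal Z.$$

Since $\tau_y=-\Phi(y)(V_y-V_y^*)$, we have

$$Z_y\le C(1+|V_y|)^{1/2}|\Phi(y)|^{1/2}.\tag{S16}$$

Hence $\sum_yZ_y^{2s}\prec1$ for every $s\in(s_*,1)$. As $2s>1$, Hölder's inequality gives, for $0\le c<1$,

$$\max_{|U|\le N^{1-c}}\ \sum_{y\in U}Z_y\prec N^{(1-c)\kappa/4}.\tag{S17}$$

For a lower bound on $Z$, note that $v_y-v$ is affine in $b_y$, with slope $\|g_y\|^{-2}-\psi(y)^2$. So $1/|v_y-v|\prec1$ for $y$ not adjacent to $o$. Given $\delta>0$, there is thus $c>0$ such that w.h.p. all but $N^{1-c}$ sites have $|G_{yy}|$, $\|g_y\|$ and $1/|v_y-v|$ at most $N^\delta$. Apply Lemma 4 with $3\epsilon<\min(c,\delta)$. It gives $Z\ge N^{1-\sigma/2-O(\delta)}$ w.h.p. Together with (S17),

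$$\frac{\ln Z}{\ln N}\to\frac\kappa4\quad\text{in probability.}\tag{S18}$$

The same limit holds for $\mathcal Z$.

## F. Calculation of the limiting distribution

Put $c_0=\frac14\min(\sigma-1,2-\sigma)$.

**Two cross terms.** For $y\ne o$ not adjacent to $o$, we claim that

$$\langle g_y,\beta Gf\rangle\prec N^{1-\sigma-c_0},\qquad\langle g_y,\xi\rangle\prec N^{2-\sigma-c_0}.\tag{S19}$$

For the first bound, let $z$ be a neighbor of $o$ and let $\eta=N^{c_0-1}$. Then

$$(G\beta G)_{yz}=\frac{G_{yz}(\eta)-G_{yz}(0)}\eta-\eta\sum_j\frac{u_j(y)u_j(z)}{\zeta_j^2(\zeta_j-\eta)}.$$

The first term is $\prec N^{1-\sigma-c_0}$ by (S13). In the second, use $\zeta^{-2}|\zeta-\eta|^{-1}\le|\zeta|^{-3}+|\zeta-\eta|^{-3}$, the Cauchy–Schwarz inequality and Lemma 5. The result is $\prec\eta N^{(3-2\sigma)_+}\le N^{1-\sigma-c_0}$.

For the second bound, write $G=G'+G''$, where $G'$ contains the eigenvalues within $N^{-1/4}$ of $E$. Lemma 5 with $\beta=1$ and $p=2\sigma$ gives $\|G'\delta_y\|\prec N^{-(\sigma-1)/4}$. Also $\|G''\xi\|\le N^{1/4}\|\xi\|$. The sites not adjacent to $o$ are exchangeable, so $(G''\xi)(y)\prec N^{-1/4}\|\xi\|$. With (S15), this proves (S19).

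**Changing one potential.** Replace $V_y$ by $\tilde V_y=V_y^*+1/t$, and mark the new quantities with a tilde. Put $t'=t-G_{yy}$. Then

$$\tilde G=G+t'g_yg_y^T,\qquad\tilde\Phi=\Phi-t'\tau_yg_y,\qquad\tilde V_o^*=V_o^*+t'\tau_y^2,$$

$$\tilde G\beta\tilde Gf=G\beta Gf+t'\tau_y\,G\beta g_y+t'\langle g_y,\beta Gf\rangle g_y+t'^2\tau_y\langle g_y,\beta g_y\rangle g_y.$$

The following estimates hold for the supremum over $|t|\le N^{1+c_0/6}$. Since $t'\tau_y\prec N^{-3c_0}$, the changes of $\Phi$, $v$ and $V_o^*$ are $\prec N^{-3c_0}$. By (S15) and (S19),

$$\Big\|\tilde\xi-\xi-t^2d_y\frac{g_y}{\|g_y\|}\Big\|\prec N^{2-\sigma-5c_0/6}.\tag{S20}$$

Next take $u\ne y$, also not adjacent to $o$. The vector $G\delta_u$ changes by $t'g_y(u)g_y$. This change has norm $\prec N^{-3c_0}$, and its inner product with $f$ is $\prec N^{-\sigma-3c_0}$. So $V_u^*$, $g_u$, $v_u$ and $N^\sigma\tau_u$ all change by $\prec N^{-3c_0}$. As $\rho$ is Lipschitz,

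$$\tilde Z_u-Z_u\prec N^{-\sigma/2-3c_0/2}.$$

Hence, for some $c>0$ and with probability at least $1-N^{-c}$, all but $N^{1-c}$ sites $u$ satisfy $|\tilde Z_u-Z_u|\le N^{-\sigma/2-c_0}$. The remaining sites are controlled by (S17). That bound also holds for the $\tilde Z_u$, by (S16) and because $\|\tilde\Phi\|_s\prec1$ and $\tilde Z_y\le C|\tau_y|^{1/2}$.

Combine these estimates with (S19), noting that its first bound gives $\xi(y)\prec N^{1-\sigma-c_0}$. We obtain $c_1>0$ such that, with probability at least $1-N^{-c_1}$, for all $|t|\le N^{1+c_1}$,

$$\begin{aligned}\|\tilde\xi\|^2&=\|\xi\|^2+d_y^2t^4+O(N^{\kappa-c_1}),&\tilde\xi(y)^2&=d_y^2t^4/\|g_y\|^2+O(N^{\kappa-c_1}),\\ \tilde Z&=Z+O(N^{\kappa/4-c_1}),&\|\tilde\Phi-\Phi\|&+|\tilde V_o^*-V_o^*|\le N^{-c_1}.\end{aligned}\tag{S21}$$

Call $y$ *regular* when this holds, and call the neighbors of $o$ irregular. Regularity depends on the original sample and not on $\tilde V_y$.

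**Only resonant sites matter.** Fix a sufficiently small $\epsilon\in(0,c_1/2)$, and let $\mathcal R=\{y:|G_{yy}|\ge N^{1-\epsilon}\}$. We claim that, for some $c>0$, w.h.p.

$$\|1_{\mathcal R^c}\xi\|^2\le N^{\kappa-c},\qquad\|1_{\mathcal R}\Phi\|\le N^{-c},\qquad\max_y|G_{yy}|\le N^{1+\epsilon}.\tag{S22}$$

Conditionally on all variables except $V_y$, we have $\mathbb P(|G_{yy}|\ge u)\le C/u$. This gives the third bound, and $|\mathcal R|\le N^{2\epsilon}$ w.h.p. Since $\tau_y$ does not depend on $V_y$, it also shows for small $\epsilon$ that w.h.p. $|\tau_y|\le N^{-\sigma+c_0}$ on all of $\mathcal R$. The second bound then follows from $\Phi(y)=-\tau_yG_{yy}$.

For the first bound, split $G\beta G\delta_z=\sum_ju_j(z)u_j/\zeta_j^2$ at $|\zeta_j|=\eta=N^{\epsilon_1-1}$, with $0<\epsilon_1\le\epsilon/2$. The terms with $|\zeta_j|>\eta$ sum to a vector of squared norm at most $\eta^{-\kappa}S_{2\sigma}(z)\prec N^{\kappa(1-\epsilon_1)}$. The sum of the others, restricted to $\mathcal R^c$, has squared norm at most $S_4(z)\,\Omega$, where

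$$\Omega=\sum_{|\zeta_j|\le\eta}\ \sum_{y\notin\mathcal R}u_j(y)^2.$$

By (S14),

$$\mathbb E\,\Omega\le C\sum_y\int_{-\eta}^\eta\mathbb P\big(|V_y^*(\zeta)-V_y^*(0)|>N^{\epsilon-1}\big)\,d\zeta.$$

We have $V_y^*(\zeta)-V_y^*(0)=\zeta\langle g_y(\zeta),\beta g_y(0)\rangle$. By (S13) the probability is at most $N^{-c'}$, where $c'>0$ depends on $\epsilon$ but not on $\epsilon_1$. Taking $\epsilon_1<c'/2$ proves (S22).

**The identity for the limit law.** Put $Y=\|\xi\|^2/Z^4$. Let $F\ge0$ be a function of $(V_o^*,\ln Z,\ln\|\Phi\|)$ that is bounded and Lipschitz uniformly in $N$. Suppose that it vanishes unless $|\ln Z/\ln N-\kappa/4|\le\epsilon_N$, for some sequence $\epsilon_N\to0$. Let $k(u)$ be $e^{-pu}$ or $1/(u+L)$, with $p,L>0$. We prove

$$\mathbb E\big[F\,Yk(Y)\big]=\mathbb E\Big[F\int_0^\infty k(Y+u)\,\frac{du}{4u^{1/4}}\Big]+o(1).\tag{S23}$$

The left side equals $\sum_y\mathbb E\Psi_y$, where

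$$\Psi_y=F\,\frac{\xi(y)^2}{Z^4}\,k(Y),\qquad\sum_y\Psi_y\le C.$$

By (S22), we may keep only the terms with $N^{1-\epsilon}\le|G_{yy}|\le N^{1+\epsilon}$. In the $y$-th term, replace $V_y$ by an independent copy $\tilde V_y$. This leaves the expectation unchanged, and the restriction becomes $N^{1-\epsilon}\le|t|\le N^{1+\epsilon}$. Given the original sample, that event has probability $O(N^{\epsilon-1})$. So the irregular sites contribute $o(1)$ in total.

As a function of $V_o^*$, $\ln\|\Phi\|$, $Z/N^{\kappa/4}$, $\xi(y)^2/N^\kappa$ and $\|\xi\|^2/N^\kappa$, on the region $\xi(y)^2\le\|\xi\|^2$, the quantity $\Psi_y$ is Lipschitz with constant $N^{o(1)}$. For regular $y$, (S21) therefore allows us to replace $\tilde\Psi_y$ by

$$F\,\frac{u}{\|g_y\|^2}\,k(Y+u),\qquad u=\frac{d_y^2t^4}{Z^4}.$$

The total error is $N^{\epsilon-c_1+o(1)}$. We may also replace the density $\rho(\tilde V_y)$ by $\rho(V_y^*)$, with total error $O(N^{2\epsilon-1})$.

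Now $|\tilde V_y-V_y^*|=|d_y|^{1/2}u^{-1/4}/Z$. Integrating over both signs of $t$ turns the left side of (S23) into

$$\mathbb E\Big[F\sum_{y\ \mathrm{regular}}\frac{Z_y}Z\int_{I_y}k(Y+u)\,\frac{du}{4u^{1/4}}\Big]+o(1),\qquad I_y=\frac{d_y^2N^4}{Z^4}\,\big[N^{-4\epsilon},N^{4\epsilon}\big].\tag{S24}$$

Sites with $|d_y|<N^{-\sigma-\epsilon}$ contribute at most $CN^{\kappa/4-\epsilon/2}$ to $Z$. W.h.p. at most $N^{1-c}$ sites are irregular or have $|d_y|>N^{-\sigma+\epsilon}$. By (S17) and (S18), these also carry a vanishing fraction of $Z$. For all other sites, $I_y\supset[N^{-\epsilon},N^\epsilon]$ when $F\ne0$ and $N$ is large. Since $k(Y+u)\le k(u)$ and $k(u)u^{-1/4}$ is integrable, (S24) gives (S23).

**Proof of Theorem 1(c).** With $k(u)=1/(u+L)$, (S23) gives

$$\mathbb E\Big[F\,\frac Y{Y+L}\Big]\le CL^{-1/4}+o(1).$$

So the measures $\mathbb E[F;\,Y\in\cdot\,]$ are tight. With $k(u)=e^{-pu}$, (S23) shows that the Laplace transform $\hat\mu$ of any subsequential limit satisfies

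$$-\hat\mu'(p)=\tfrac14\Gamma(\tfrac34)\,p^{-3/4}\,\hat\mu(p),\qquad\text{hence}\qquad\hat\mu(p)=\hat\mu(0)\exp\!\big(-\Gamma(\tfrac34)\,p^{1/4}\big).$$

Take $F$ to be $\rho(V_o^*)$ times a Lipschitz cutoff in $\ln Z$. By (S18), the cutoff equals $1$ w.h.p. if $\epsilon_N\to0$ slowly enough. So under the law (7), $Y$ has the limit (12).

Finally, (8) and (S22) give

$$0\le Y-x=\frac{\langle\Phi,\xi\rangle^2}{\|\Phi\|^2Z^4}\le\frac{2\|1_{\mathcal R^c}\xi\|^2}{Z^4}+2\|1_{\mathcal R}\Phi\|^2\,Y\to0$$

in probability. This proves (12). The limit law has no atom at zero, so (11) follows from (12) and (S18). ∎
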